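# Optimal Feature Subsampling for Ridge Regression with an Unknown Parameter: Asymptotically Sharp Bounds on the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal probabilities for sampling features in high-dimensional ridge regression depend on the ridge parameter, which is often chosen after the features are drawn. We ask how close one set of probabilities can come to being optimal for all parameters in a compact set $\Lambda\subset[1,\gamma]$. For fixed $\gamma$ and each of three variance criteria, we find the worst-case loss factor over data whose effective dimension for that criterion is at most $D$. Up to an additive $O(\log\log D)$, it is the least $k$ for which the $k$-th Zolotarev number of $\Lambda$ and the negative half-line is at most $D^{-1/2}$. For an interval this is an explicit multiple of $\log D$, for example $\frac1{2\pi}\log D$ for $[1,2]$. Up to a constant factor, the lower bound also holds for the truncated mean squared error at sampling sizes above order $n\log n$, where $n$ is the number of observations. Under a Gaussian random-effects model the dependence on dimension disappears, and the largest expected loss on $[1,\gamma]$ is of order $\log(2\gamma)$.

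## 1. Introduction

Consider the linear model
$$y=A\beta^\circ+\upsilon,$$
with response $y\in\mathbb R^n$, design $A\in\mathbb R^{n\times p}$ and noise $\upsilon$. Ridge regression [1] with parameter $\lambda>0$ returns
$$\beta(\lambda)=A^T(AA^T+\lambda I)^{-1}y .$$
When $p\gg n$, the expensive step is forming $AA^T$. Sketching replaces it by $AWA^T$, where $W$ has rank at most $r\ll p$, and returns
$$\hat\beta(\lambda)=A^T(AWA^T+\lambda I)^{-1}y. \tag{1.1}$$

Lu et al. [2] and Chen et al. [3] compressed the features by random projections, and Kacham and Woodruff [4] proved lower bounds for such oblivious sketches. Chowdhury et al. [5] sampled features by their leverage or ridge leverage scores. Following the optimal subsampling approach of [6], Li and Niu [7] let the probabilities depend on the response. They showed that
$$q_i\propto|\beta_i(\lambda)|\,\|A_i\|_2 \tag{1.2}$$
minimizes their variance criterion [7, Theorem 2.2], where $A_i$ is the $i$-th column. Recently, Ma, Li and Drineas [8] derived a similar rule with the square root of the ridge leverage score in place of $\|A_i\|_2$.

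Both optimality results concern one value of $\lambda$, whose choice is set aside in [7, Remark 2.1]. In practice many values are tried, and one matrix $AWA^T$ should serve them all. This need has been recognized in related settings. For sampling observations, Chen and Zhang [9] approximated their optimal probabilities by ones free of $\lambda$, so that cross-validation can be run on the subsample. Rudi et al. [10] computed ridge leverage samples for a sequence of parameters in one run. We know of no published result that determines the loss relative to probabilities tuned to both the response and $\lambda$. The immediate bounds are the number of candidate parameters, by averaging, and $n$ for the criterion of [7], by Lewis weights.

In this paper we determine how far the optimality of (1.2) can be extended to a set $\Lambda\subset[1,\gamma]$ of parameters. We measure the loss by the reciprocal of the maximin efficiency, as is usual in experimental design [11]. For fixed $\gamma$ and effective dimension at most $D$, we find the worst-case loss to within $O(\log\log D)$. On $[1,\gamma]$ it is
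$$\frac{\mathsf K(\sqrt{1-1/\gamma})}{2\pi\,\mathsf K(1/\sqrt\gamma)}\,\log D+O(\log\log D),$$
where $\mathsf K$ is the complete elliptic integral of the first kind, as a function of the modulus. In particular, no constant-factor guarantee is possible on any interval, however short. We then carry the lower bound over to the error of (1.1) at finite $r$, and show that the factor $\log D$ is absent for Gaussian random-effects responses. Like (1.2), our probabilities are computed from the exact solutions. We study what any choice of probabilities can achieve, and do not claim a fast algorithm.

The upper bound combines Lewis weights [12, 13], defensive mixtures [14], and the rational approximation by which Beckermann and Townsend [15] bound the singular values of Cauchy matrices. The lower bound builds a design from the inverse of a Cauchy matrix chosen by the maximal-volume principle [16]. The Gaussian bound uses a classical minimum-modulus argument [17].

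Section 2 defines the loss and gives its worst-case value. Section 3 treats finite sampling sizes, and Section 4 treats Gaussian responses. The proofs are in the appendices.

We write $A_i$ and $A^j$ for the columns and rows of a matrix. The thin SVD is $A=U\Sigma V^T$, with squared singular values $x_j>0$, and $H_\lambda=A^T(AA^T+\lambda I)^{-1}A$. Zero columns are discarded, and $A^Ty\ne0$. For a probability vector $q$, let $\|f\|_q^2=\sum_i|f_i|^2/q_i$, with $0/0=0$. By the Cauchy–Schwarz inequality, $\|f\|_1\le\|f\|_q$. Logarithms are natural unless a base is shown. The letters $c,c'$ denote positive absolute constants, and $c_\gamma$ denotes a constant depending only on $\gamma$.

## 2. Optimal Subsampling for a Set of Parameters

### 2.1. Algorithm and Loss of Efficiency

Let $\Lambda\subset(0,\infty)$ be nonempty and compact. After rescaling $A$, we may assume $\Lambda\subset[1,\gamma]$ with $\gamma>1$. We use the sampling algorithm of [7], with one sample shared by all parameters.

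**Algorithm 1.** Given a probability vector $q$ and a sampling size $r$:

1. Draw $i_1,\dots,i_r$ independently from $q$.
2. Set $W=\frac1r\sum_{t=1}^re_{i_t}e_{i_t}^T/q_{i_t}$ and form $AWA^T$.
3. Return (1.1) for each required $\lambda\in\Lambda$.

The resolvent identity gives
$$\hat\beta(\lambda)-\beta(\lambda)=-A^T(AWA^T+\lambda I)^{-1}A(W-I)\beta(\lambda). \tag{2.1}$$
The variance criteria derived from (2.1) have the common form
$$T_\lambda(q)=\sum_{i=1}^p\frac{w_i(\lambda)^2\beta_i(\lambda)^2}{q_i},\qquad w_i(\lambda)^2=\sum_jV_{ij}^2\,\psi(x_j/\lambda).$$
Each has its own effective dimension $d=\sum_iw_i(1)^2$.

| Criterion | $\psi(t)$ | $w_i(\lambda)^2$ | $d$ |
|---|---|---|---|
| L (Li and Niu [7]) | $t$ | $\Vert A_i\Vert_2^2/\lambda$ | $\Vert A\Vert_F^2$ |
| R (Ma et al. [8]) | $t/(1+t)$ | $(H_\lambda)_{ii}$ | $\operatorname{tr}H_1\le n$ |
| A | $t^2/(1+t)^2$ | $(H_\lambda^2)_{ii}$ | $\operatorname{tr}H_1^2\le n$ |

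For criterion L, $\lambda^3p^{-2}T_\lambda(q)$ is the quantity $\operatorname{tr}(V_c)$ minimized in [7]. Criterion A is A-optimality for $\hat\beta$. Indeed, for fixed data and positive $q$, (2.1) and the central limit theorem show that $\sqrt r(\hat\beta-\beta)$ has a normal limit whose covariance has trace $T_\lambda(q)-\|H_\lambda\beta\|_2^2$.

Put $f(\lambda)=(w_i(\lambda)\beta_i(\lambda))_{i\le p}$. Then $T_\lambda(q)=\|f(\lambda)\|_q^2$. Its minimum $T_\lambda^*=\|f(\lambda)\|_1^2$ is attained at $q_i\propto|f_i(\lambda)|$. For all three criteria, $w_i(\lambda)$ is nonincreasing, $\lambda w_i(\lambda)$ is nondecreasing, and $w_i(\lambda)\ge\|H_\lambda e_i\|_2$. The last fact gives
$$\|H_\lambda\beta(\lambda)\|_2\le\|f(\lambda)\|_1. \tag{2.2}$$

The *loss* and the *worst-case loss* are
$$P(A,y,\Lambda)=\min_q\ \sup_{\lambda\in\Lambda}\frac{T_\lambda(q)}{T_\lambda^*},\qquad P^*(D,\Lambda)=\sup\{P(A,y,\Lambda):d\le D\}.$$
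The minimum exists by lower semicontinuity, and the minimizer may depend on $A$, $y$ and $\Lambda$. Mixing minimizers in proportion to their losses gives
$$P(A,y,\Lambda_1\cup\Lambda_2)\le P(A,y,\Lambda_1)+P(A,y,\Lambda_2). \tag{2.3}$$

### 2.2. Worst-case Analysis

The Zolotarev numbers of $\Lambda$ and the negative half-line are
$$Z_k=\inf_R\ \frac{\sup_{z\in\Lambda}|R(z)|}{\inf_{z<0}|R(z)|}.$$
Here $R$ runs over real rational functions with numerator and denominator of degree at most $k$ and with $\inf_{z<0}|R(z)|>0$. Clearly $Z_0=1$. Multiplying $R$ by $(1-1/z)^j$ shows that
$$Z_{k+j}\le e^{-j/\gamma}Z_k. \tag{2.4}$$
Define
$$k_\Lambda(D)=\min\{k:Z_k\le D^{-1/2}\}.$$
By (2.4), $k_\Lambda(D)\le1+\frac\gamma2\log D$. Our main result is the following.

**Theorem 2.1.** *Let $\Lambda\subset[1,\gamma]$ be nonempty and compact, and let $D\ge16$. For each of the criteria L, R and A,*
$$|P^*(D,\Lambda)-k_\Lambda(D)|\le c_\gamma\log\log D .$$
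*The lower bound holds already for designs with at most $D$ rows and arbitrarily many columns.*

For intervals, $Z_k$ is known. Let
$$\mathcal C(\gamma)=\frac{\mathsf K(\sqrt{1-1/\gamma})}{2\pi\,\mathsf K(1/\sqrt\gamma)}.$$
Two disjoint real intervals with cross-ratio $\gamma$ satisfy $e^{-k/(2\mathcal C(\gamma))}\le Z_k\le4e^{-k/(2\mathcal C(\gamma))}$, with a real extremal function, and $\mathcal C(\gamma)\le\log(16\gamma)/(2\pi^2)$. See [15, (3.1), Corollary 3.2, Theorem 3.3 and the proof of Corollary 4.2]. The intervals $[-\infty,0]$ and $[1,\gamma]$ have cross-ratio $\gamma$, which gives the next statement.

**Corollary 2.1.** *For fixed $\gamma>1$ and each of the three criteria,*
$$P^*(D,[1,\gamma])=\mathcal C(\gamma)\log D+O(\log\log D)\qquad(D\to\infty).$$
*In particular, $P^*(D,[1,2])=\frac1{2\pi}\log D+O(\log\log D)$.*

**Remark 2.1.** Ridge leverage probabilities for two parameters in $[1,\gamma]$ differ by at most a factor $\gamma$, in any dimension. The growth in Corollary 2.1 is therefore a cost of using the response.

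**Remark 2.2.** Subtracting the same term, such as $\|H_\lambda\beta\|_2^2$, from $T_\lambda(q)$ and $T^*_\lambda$ only increases their ratio. Hence our lower bounds also hold for the trace of the limiting covariance. The upper bounds concern $T_\lambda$ itself, as does [7, Theorem 2.2].

The next theorem allows the interval to grow.

**Theorem 2.2.** *For the criteria R and A, if $\gamma,D\to\infty$ with $\log\log\gamma=o(\log D)$, then*
$$P^*(D,[1,\gamma])=(1+o(1))\,\frac{\log\gamma\,\log D}{2\pi^2}.$$

For R and A we have $d\le n$, so the loss on a fixed interval is $O(\log n)$. This fails for the criterion of [7].

**Theorem 2.3.** *Let $n\ge2$ and let $\Lambda$ contain at least $n-1$ points. For criterion L, the supremum of $P(A,y,\Lambda)$ over data with $n$ rows lies in $[n-1,n]$. The upper bound is achieved by probabilities that depend on neither $y$ nor $\lambda$.*

**Remark 2.3.** Thus, for criterion L, knowing $y$ exactly and $\lambda$ to within one percent improves the worst-case guarantee at most from $n$ to $n-1$.

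## 3. Error Analysis at Finite Sampling Sizes

We now turn from the criteria to the error of Algorithm 1. To keep rare, nearly singular sketches from dominating, we use the truncated risk
$$\operatorname{risk}_\lambda(q)=\mathrm E\min\{\|\hat\beta(\lambda)-\beta(\lambda)\|_2^2,\ \|\beta(\lambda)\|_2^2\},$$
where the expectation is over the sample. In this section $T_\lambda$, $P$ and $d$ refer to criterion R.

**Theorem 3.1.** *Let $\Lambda\subset[1,\gamma]$ be nonempty and compact.*

*(i) For all $A$ and $y$ there is a $q$ such that, for every $r$ and every $\lambda\in\Lambda$,*
$$\operatorname{risk}_\lambda(q)\le\frac{8P(A,y,\Lambda)\,T_\lambda^*}{r}+2ne^{-r/(19d)}\|\beta(\lambda)\|_2^2 .$$

*(ii) Let $n\ge16$, $r\ge19n\log(2nr)$ and $p_0\ge1$ be integers. There are data with at most $n$ rows and at least $p_0$ columns such that, for every $q$, some $\lambda\in\Lambda$ satisfies*
$$\operatorname{risk}_\lambda(q)\ge\frac{k_\Lambda(n)-c_\gamma\log\log n}{180}\ \inf_{q'}\operatorname{risk}_\lambda(q').$$

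**Remark 3.1.** Part (ii) allows $r\ll p$. It puts no moment condition on $q$, so it covers probabilities that are tiny or zero, for which no normal approximation is available. The constant $180$ is not optimized.

## 4. Gaussian Responses

The responses in our lower bounds are matched to the design. In the simulations of [7], the coefficient vector and the noise are instead Gaussian. In that model the expected loss is bounded independently of the design.

**Theorem 4.1.** *Let $y=A\beta^\circ+\upsilon$, where $\beta^\circ\sim N(0,\tau^2I)$ and $\upsilon\sim N(0,I)$ are independent and $\tau\ge0$. For each of the three criteria and every $\gamma>1$,*
$$c\log(2\gamma)\le\sup_A\ \mathrm E\,P(A,y,[1,\gamma])\le c'\log(2\gamma),$$
*where the supremum is over nonzero designs of all sizes.*

**Remark 4.1.** Noise alone does not have this effect. The response in Lemma B.2 lies in the range of $A$, and the shares used in its proof are continuous and scale invariant in $y$. The bound of that lemma therefore persists, with probability tending to one, when standard Gaussian noise is added to a growing multiple of the response.

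## Appendix A. Proof of the Upper Bound in Theorem 2.1

We need four lemmas. The first is a standard consequence of Lewis's theorem.

**Lemma A.1.** *If $X\subset\mathbb R^p$ is a subspace of dimension $\ell\ge1$, then some probability vector $q$ satisfies $\|f\|_q^2\le\ell\|f\|_1^2$ for all $f\in X$.*

*Proof.* Let the columns of $F$ be a basis of $X$, and ignore the zero rows of $F$. By [12, 13], there are $u_i>0$ with
$$u_i^2=F^i(F^T\operatorname{diag}(u)^{-1}F)^{-1}(F^i)^T.$$
Dividing by $u_i$ and summing gives $\sum_iu_i=\ell$. For $f\in X$, put $Q^2=\sum_if_i^2/u_i$. The Cauchy–Schwarz inequality gives $|f_i|\le u_iQ$, so $Q^2\le Q\|f\|_1$. Take $q=u/\ell$. ∎

**Lemma A.2.** *Let $X\subset\mathbb R^p$ be a subspace of dimension at most $\ell$, where $\ell\ge1$. Let $q^0$ be a probability vector and $0<\delta\le1/2$. There is a probability vector $q$ such that $\|f\|_q^2\le(1+c\delta)\ell\|f\|_1^2$ whenever*
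$$f=g+e,\qquad\|e\|_{q^0}\le\delta^2\|f\|_1,\qquad|\tilde g_i-g_i|\le\delta|g_i|\ \text{ for some }\tilde g\in X\text{ and all }i .$$

*Proof.* Take $q^1$ from Lemma A.1 and put $q=(1-\delta)q^1+\delta q^0$. Then $\|e\|_q\le\delta^{3/2}\|f\|_1$. Since $\|g\|_1\le(1+\delta^2)\|f\|_1$, we also have
$$\|g\|_q\le(1-\delta)^{-3/2}\|\tilde g\|_{q^1}\le(1-\delta)^{-3/2}(1+\delta)(1+\delta^2)\sqrt\ell\,\|f\|_1 .$$
Add the two bounds and square. ∎

**Lemma A.3.** *Let $0<\delta\le 1/2$ and $m=\lceil2\gamma\log(4\gamma^2/\delta)\rceil$. For each $i$ there is a real polynomial $\tilde w_i$ of degree at most $m$ with $|\tilde w_i-w_i|\le\delta w_i$ on $[1,\gamma]$.*

*Proof.* Let $\operatorname{Re}z>0$. If $\operatorname{Im}z\ge0$, every $\psi(x_j/z)$ has argument in $(-\pi,0]$. If $\operatorname{Im}z\le0$, the arguments lie in $[0,\pi)$. Both sets are convex cones, so $w_i(z)^2\notin(-\infty,0]$, and $w_i$ extends analytically to the right half-plane.

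Also $|\psi(x/z)|\le\psi(x/\operatorname{Re}z)$. On the disc $|z-\gamma|\le\gamma-\frac12$ we therefore have $|w_i(z)|\le w_i(\frac12)\le2\gamma w_i(\lambda)$ for every $\lambda\in[1,\gamma]$. Let $\tilde w_i$ be the Taylor polynomial at $\gamma$. By Cauchy's estimates,
$$\frac{|\tilde w_i(\lambda)-w_i(\lambda)|}{w_i(\lambda)}\le2\gamma\sum_{j>m}\Big(1-\frac1{2\gamma-1}\Big)^j\le4\gamma^2e^{-m/(2\gamma)}\le\delta.\qquad∎$$

**Lemma A.4.** *Let $\zeta>Z_k$. There is a function $\tilde\beta:\Lambda\to\mathbb R^p$, equal to a vector polynomial of degree at most $k$ divided by a scalar function, such that*
$$\|\beta(\lambda)-\tilde\beta(\lambda)\|_2\le\gamma\zeta\|H_\lambda\beta(\lambda)\|_2\qquad(\lambda\in\Lambda).$$

*Proof.* Choose $R=p_1/p_2$ in lowest terms with ratio at most $\zeta$ in the definition of $Z_k$. Put $a(z)=(z-1)p_1(z)$ and $b(z)=zp_2(z)$. Then $a$ has no negative zero, and $b$ has no zero in $\Lambda$. For $x>0$ and $\lambda\in\Lambda$, let
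$$\varepsilon(x,\lambda)=\frac{a(\lambda)b(-x)}{b(\lambda)a(-x)}.$$
Since $x+\lambda\le\lambda(x+1)$,
$$|\varepsilon(x,\lambda)|\le\zeta\,\frac{\lambda-1}{\lambda}\,\frac{x}{x+1}\le\gamma\zeta\,\frac{x}{x+\lambda}.$$
The expression $b(\lambda)(1-\varepsilon(x,\lambda))$ is a polynomial in $\lambda$ of degree at most $k+1$ that vanishes at $\lambda=-x$. Hence
$$\tilde\beta(\lambda)=\sum_j\frac{\sqrt{x_j}\,U_j^Ty}{x_j+\lambda}\,\big(1-\varepsilon(x_j,\lambda)\big)V_j$$
has the required form. The same sum with $\varepsilon=0$ is $\beta(\lambda)$. The bound follows because the $V_j$ are orthonormal and $H_\lambda V_j=\frac{x_j}{x_j+\lambda}V_j$. ∎

**Proof of the upper bound.** Let $d\le D$, and set
$$\delta=1/\log D,\qquad k=k_\Lambda(D)+\lceil\gamma\log(2\gamma/\delta^2)\rceil .$$
By (2.4), Lemma A.4 applies with $\zeta=\delta^2/(\gamma\sqrt D)$. Put
$$g_i=w_i\tilde\beta_i,\qquad\tilde g_i=\tilde w_i\tilde\beta_i,\qquad e_i=w_i(\beta_i-\tilde\beta_i),\qquad q_i^0=w_i(1)^2/d .$$
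Using $w_i(\lambda)\le w_i(1)$ and (2.2), we get
$$\|e(\lambda)\|_{q^0}\le\sqrt D\,\|\beta(\lambda)-\tilde\beta(\lambda)\|_2\le\delta^2\|f(\lambda)\|_1 .$$
Each $\tilde g(\lambda)$ is a scalar multiple of the value of one vector polynomial of degree at most $k+m$. All these vectors lie in the span of its coefficients, which has dimension at most $k+m+1$. Lemma A.2 gives
$$P\le(1+c\delta)(k+m+1).$$
Finally, $k+m+1\le k_\Lambda(D)+c_\gamma\log\log D$ and $\delta(k+m+1)\le c_\gamma$. ∎

## Appendix B. Proof of the Lower Bound in Theorem 2.1

We construct a ridge path whose optimal probabilities visit $k$ disjoint blocks of features. The *share* of a set $I$ of features at $\lambda$ is $\sum_{i\in I}|f_i(\lambda)|/\|f(\lambda)\|_1$.

**Lemma B.1.** *Let $I_1,\dots,I_k$ be disjoint, and suppose that each $I_a$ has share at least $\sigma$ at some $\lambda_a\in\Lambda$. Then $P\ge k\sigma^2$.*

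*Proof.* Any $q$ gives probability at most $1/k$ to some $I_a$. By the Cauchy–Schwarz inequality, $T_{\lambda_a}(q)\ge k\big(\sum_{i\in I_a}|f_i(\lambda_a)|\big)^2\ge k\sigma^2T^*_{\lambda_a}$. ∎

Replacing every column $A_i$ by $s$ copies of $A_i/\sqrt s$ leaves $AA^T$, $d$, $T_\lambda^*$ and the shares unchanged. Every example below can therefore be given arbitrarily many columns.

**Lemma B.2.** *Let $\lambda_1,\dots,\lambda_k\in\Lambda$, and let $x_b,\alpha_a,\eta_b>0$. Suppose that the $k\times k$ matrix*
$$C_{ab}=\frac{\alpha_a\eta_b}{\lambda_a+x_b}$$
*has entries at most $1$ and least singular value at least $\theta\in(0,1]$. Let $\xi\ge\max_bx_b$. Then there are data with $n\le3k^5/\theta^2$ and $\|A\|_2^2=\xi$ for which $P>k-2$ under all three criteria.*

*Proof.* Let $N=\lceil k^4/\theta^2\rceil$. The design has $k$ padding columns, followed by blocks $I_1,\dots,I_k$ of $N$ pairs of columns each. We use the following matrices.

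- $J\in\mathbb R^{k\times2kN}$ has the indicator of $I_a$, divided by $\sqrt{2N}$, as its $a$-th row.
- $F\in\mathbb R^{kN\times2kN}$ has one row for each pair, with entries $1/\sqrt2$ and $-1/\sqrt2$ on that pair.
- $Y=(I-\theta^2C^{-1}C^{-T})^{1/2}$.

Put
$$Q_1=[\,Y,\ \theta C^{-1}J\,],\qquad Q_2=[\,0,\ F\,],\qquad A=\begin{pmatrix}\operatorname{diag}(\sqrt{x_b})\,Q_1\\ \sqrt\xi\,Q_2\end{pmatrix}.$$
The rows of $Q_1$ and $Q_2$ together are orthonormal, so $AA^T=\operatorname{diag}(x_1,\dots,x_k,\xi,\dots,\xi)$. Also $n=k(N+1)\le3k^5/\theta^2$.

Let $y_b=\eta_b/\sqrt{x_b}$ for $b\le k$, and let the other responses be zero. Then
$$\alpha_a\beta(\lambda_a)^T=C^aQ_1=[\,C^aY,\ \theta J^a\,]. \tag{B.1}$$
Thus $\beta(\lambda_a)$ vanishes on every block except $I_a$.

Write $\psi_a=\psi(\xi/\lambda_a)$. At $\lambda_a$, block columns have $w_i^2\ge\psi_a/2$, and all columns have $w_i^2\le\psi_a$. Hence $I_a$ contributes at least $\theta\sqrt{N\psi_a}\ge k^2\sqrt{\psi_a}$ to $\alpha_a\|f(\lambda_a)\|_1$. The padding contributes at most $\sqrt{\psi_a}\,\|C^aY\|_1\le k\sqrt{\psi_a}$. The share of $I_a$ is therefore at least $k/(k+1)$, and Lemma B.1 gives $P\ge k^3/(k+1)^2>k-2$. ∎

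**Lemma B.3.** *Let $k\ge2$ and $Z_{k-1}>0$. There are $\lambda_a\in\Lambda$ and $x_b\in(0,k)$ such that the $k\times k$ matrix $C_{ab}=(1+x_b)/(\lambda_a+x_b)$ has least singular value at least*
$$\theta=\frac{Z_{k-1}}{2k\gamma e^{2\gamma}} .$$

*Proof.* The entries lie in $[1/\gamma,1]$. Let $\Delta_j$ be the supremum of the absolute determinants of the $j\times j$ matrices of this form with $\lambda_a\in\Lambda$ and $x_b\in(0,k)$. Since $Z_{k-1}>0$, the set $\Lambda$ has at least $k$ points, so $\Delta_{k-1}>0$.

Border a nonsingular matrix of order $k-1$ by a new pair $(\lambda,x)$, and write $t=1/x$ and $t_a=1/x_a$. By Cauchy's determinant formula, the determinant is multiplied by
$$\frac{1+x}{\lambda+x}\prod_{a<k}\frac{(\lambda-\lambda_a)(x-x_a)}{(\lambda+x_a)(x+\lambda_a)}=\frac{1+x}{\lambda+x}\prod_{a<k}\frac{(\lambda-\lambda_a)(t_a-t)}{(1+\lambda t_a)(1+\lambda_at)} .$$
Replace $t,t_a$ in the last product by $t'=t-1/k$ and $t_a'=t_a-1/k$. The numerators are unchanged, and each factor in the denominators decreases by a factor of at most $1+\gamma/k$. The multiplier therefore has absolute value at least
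$$\frac1{\gamma e^{2\gamma}}\,\frac{|R(\lambda)|}{|R(-1/t')|},\qquad R(z)=\prod_{a<k}\frac{z-\lambda_a}{1+zt_a'} .$$
As $x$ runs over $(0,k)$, the point $-1/t'$ runs over all negative numbers. Taking suprema gives $\Delta_k\ge\Delta_{k-1}Z_{k-1}/(\gamma e^{2\gamma})$.

Now choose $C$ with $|\det C|\ge\Delta_k/2$. By Cramer's rule, every entry of $C^{-1}$ is at most $2\Delta_{k-1}/\Delta_k$ in absolute value. Hence $\|C^{-1}\|_2\le1/\theta$. ∎

**Proof of the lower bound.** Set
$$k_0=k_\Lambda(D),\qquad j=\Big\lceil\frac\gamma2\log(12\gamma^2e^{4\gamma}k_0^8)\Big\rceil,\qquad k=k_0-j .$$
Then $j\le c_\gamma\log\log D$. If $k<2$, the claim follows from $P\ge1$. Otherwise, (2.4) and the definition of $k_0$ give
$$Z_{k-1}\ge e^{j/\gamma}Z_{k_0-1}>e^{j/\gamma}D^{-1/2}.$$
Apply Lemma B.2 to the matrix of Lemma B.3, with $\xi=k$. For all three criteria,
$$\max\{n,d\}\le nk\le\frac{3k^6}{\theta^2}=\frac{12\gamma^2e^{4\gamma}k^8}{Z_{k-1}^2}\le D,$$
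and $P>k_0-j-2$. ∎

## Appendix C. Proofs of Theorems 2.2 and 2.3

**Proof of Theorem 2.2.** Fix $\gamma_0>1$, and cover $[1,\gamma]$ by $\lceil\log\gamma/\log\gamma_0\rceil$ intervals $[\gamma_0^j,\gamma_0^{j+1}]$ with $j\ge0$. The effective dimension at the left end of each is at most $D$. After rescaling, Corollary 2.1 and (2.3) give
$$\limsup\frac{P^*(D,[1,\gamma])}{\log\gamma\,\log D}\le\frac{\mathcal C(\gamma_0)}{\log\gamma_0}\le\frac{\log(16\gamma_0)}{2\pi^2\log\gamma_0}.$$
Letting $\gamma_0\to\infty$ proves the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$ and set
$$k=\Big\lfloor\frac{(1-\epsilon)\log\gamma\,\log D}{2\pi^2}\Big\rfloor,\qquad h=\frac{\log\gamma}k,\qquad\lambda_a=x_a=e^{ah}\quad(1\le a\le k).$$
Take $C_{ab}=2\sqrt{\lambda_ax_b}/(\lambda_a+x_b)=\operatorname{sech}((a-b)h/2)$. We use $\operatorname{sech}(s/2)=\int_{\mathbb R}\operatorname{sech}(\pi t)e^{\mathrm ist}dt$. For $v\in\mathbb R^k$, restricting the integral to $|t|\le\pi/h$ gives
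$$v^TCv=\int_{\mathbb R}\operatorname{sech}(\pi t)\Big|\sum_av_ae^{\mathrm iaht}\Big|^2dt\ge\frac{2\pi}he^{-\pi^2/h}\|v\|_2^2 .$$
Since $h\to0$, Lemma B.2 eventually applies with $\theta=D^{-(1-\epsilon)/2}$ and $\xi=\gamma$. The growth condition gives $k=D^{o(1)}$, so eventually $d\le n\le3k^5D^{1-\epsilon}\le D$. Thus $P^*>k-2$, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 2.3.** For criterion L, every $f(\lambda)$ lies in the range of $\operatorname{diag}(\|A_i\|_2)A^T$, whatever $y$ is. Lemma A.1 gives the upper bound.

For the lower bound, let $k=n-1$. Choose distinct $\lambda_a\in\Lambda$ and distinct $x_b>0$, so that $C_{ab}=(1+x_b)/(\lambda_a+x_b)$ is invertible. Repeat the construction of Lemma B.2 with $N=1$, and replace $F$ by the single row $(1,-1,\dots,1,-1)/\sqrt{2k}$. The design has $n$ rows, and (B.1) still holds. As $\xi\to\infty$, the norms of the block columns diverge, while $\beta$ and the padding columns stay fixed. The share of $I_a$ at $\lambda_a$ tends to $1$, and Lemma B.1 applies. ∎

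## Appendix D. Proof of Theorem 3.1

The lower bound rests on the following lemma, which makes no assumption on the sizes of the weights.

**Lemma D.1.** *Let $(\epsilon_t,\omega_t)$, $t\le r$, be i.i.d., with $\epsilon_t\in\{-1,0,1\}$, $\omega_t>0$ and $\Pr(\epsilon_t\ne0)=\rho$. Put $S=\sum_t|\epsilon_t|\omega_t$. If $S>0$, let $\phi=\sum_t\epsilon_t\omega_t/S$ and $\chi=\phi^2$. If $S=0$, let $\phi=0$ and $\chi=1$. Then*
$$1-\mathrm E\chi-2\rho\le\sqrt{r\rho\,\mathrm E\chi}.$$

*Proof.* Let $\phi^{(t)}$ be $\phi$ computed without draw $t$. If $\epsilon_t=0$, then $\phi=\phi^{(t)}$. Otherwise $\phi-\phi^{(t)}=\frac{\omega_t}S(\epsilon_t-\phi^{(t)})$. In that case $\epsilon_t\phi\ge\epsilon_t\phi^{(t)}$, and so
$$\epsilon_t(\phi-\phi^{(t)})=\frac{\omega_t}S(1-\epsilon_t\phi^{(t)})\ge\frac{\omega_t}S(1-\epsilon_t\phi).$$
Summing over the draws gives
$$\sum_t\epsilon_t(\phi-\phi^{(t)})\ge1-\chi,\qquad\sum_t|\phi-\phi^{(t)}|\le2,$$
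and both inequalities also hold when $S=0$. Since $\phi^{(t)}$ is independent of $\epsilon_t$ and $|\mathrm E\epsilon_t|\le\rho$,
$$\operatorname{Cov}\Big(\phi,\sum_t\epsilon_t\Big)=\sum_t\mathrm E\big[(\phi-\phi^{(t)})(\epsilon_t-\mathrm E\epsilon_t)\big]\ge1-\mathrm E\chi-2\rho .$$
The two variances are at most $\mathrm E\chi$ and $r\rho$, so the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 3.1(i).** Let $q$ be the average of a minimizer in the definition of $P$ and the vector $((H_1)_{ii}/d)_i$. Then $T_\lambda(q)\le2PT_\lambda^*$. Put $B_\lambda=(AA^T+\lambda I)^{-1/2}A$ and $E_\lambda=B_\lambda(W-I)B_\lambda^T$. For $\lambda\ge1$, the matrix $B_\lambda$ is a contraction times $B_1$, so $\|E_\lambda\|_2\le\|E_1\|_2$.

The matrix Bernstein inequality [18] applies to independent, centered, symmetric $n\times n$ summands of norm at most $L$ whose total variance has norm at most $v$. It bounds the probability that their sum has norm at least $t$ by $2n\exp\big(-\frac{t^2/2}{v+Lt/3}\big)$. For $E_1$ we may take $L=v=2d/r$. Hence
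$$\Pr(\|E_1\|_2>1/2)\le2ne^{-r/(19d)}.$$

As in [8], identity (2.1) can be written $\hat\beta-\beta=-B_\lambda^T(I+E_\lambda)^{-1}B_\lambda(W-I)\beta$. When $\|E_1\|_2\le1/2$, its squared norm is at most $4\|B_\lambda(W-I)\beta\|_2^2$, whose mean is at most $4T_\lambda(q)/r$. On the other event, use the truncation. ∎

**Proof of Theorem 3.1(ii).** Use the construction at the end of Appendix B with $D=n$, so that $\alpha_a=1$. We may assume $k\ge2$, and then $N\ge16$ and $r\ge n\ge kN$. Make three changes:

- set the last $kN$ responses to $1$;
- split every column into $p_0$ copies;
- let $\xi\to\infty$.

All $o(1)$ terms below refer to this limit and are uniform in $q$ and in the sample.

The error norm equals that of the unsplit design in which each column receives the average weight of its copies. We work with that design. A draw adds at least $1/(rp_0)$ to one weight.

Given $q$, choose a block $I_a$ of total probability at most $1/k$, and put $\lambda=\lambda_a$. On each pair of this block, $\beta(\lambda)$ has entries $u\pm v$, where $u=\theta/\sqrt{2N}$ and $v=\sqrt{\xi/2}/(\xi+\lambda)=o(1)$. Write $\hat\beta=A^Tz$, where $AW\hat\beta+\lambda z=y$. On pair $j$, the entries of $\hat\beta$ are $\hat u\pm\hat v_j$, where $\hat v_j$ is $\sqrt{\xi/2}$ times the entry of $z$ belonging to that pair. If $W_\pm$ are the two weights of the pair, the corresponding row of the equation reads
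$$\hat u(W_+-W_-)+\hat v_j\Big(W_++W_-+\frac{2\lambda}\xi\Big)=\sqrt{2/\xi}. \tag{D.1}$$

Define $S_j=W_++W_-$, $\phi_j$ and $\chi_j$ as in Lemma D.1. If $S_j=0$, then (D.1) gives $\hat v_j\to\infty$. If $S_j>0$, then $S_j\ge1/(rp_0)$, and (D.1) gives
$$\hat v_j-v=-\hat u\phi_j'+b_j,\qquad|\phi_j'|\le1,\quad\phi_j'=\phi_j+o(1),\quad b_j=o(1).$$
Minimizing over $\hat u$ shows that the squared error on the pair satisfies
$$2(\hat u-u)^2+2(\hat v_j-v)^2\ge\frac{2(u\phi_j'-b_j)^2}{1+\phi_j'^2}\ge u^2\phi_j^2-o(1).$$
In both cases, the pair contributes at least $u^2\chi_j-o(1)$. Since $u^2\sum_j\chi_j\le\|\beta\|_2^2$, it follows that
$$\operatorname{risk}_\lambda(q)\ge u^2X-o(1),\qquad X=\sum_{j=1}^N\mathrm E\chi_j .$$

Sum Lemma D.1 over the $N$ pairs, whose probabilities total at most $1/k$. By the Cauchy–Schwarz inequality,
$$N-X-2/k\le\sqrt{rX/k}.$$
If $X<N/4$, the left side is at least $N/2$, so $X\ge kN^2/(4r)$. If $X\ge N/4$, the same bound holds because $r\ge kN$. Therefore
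$$\operatorname{risk}_\lambda(q)\ge\frac{k\theta^2N}{8r}-o(1). \tag{D.2}$$

Block columns have $w_i^2\le\frac12+\frac1{2N}$, and $k\le\theta\sqrt N/2$. Since (B.1) holds up to $o(1)$,
$$k^2-o(1)\le\sqrt{T_\lambda^*}\le\theta\sqrt{N+1}+k+o(1),\qquad\|\beta(\lambda)\|_2^2\le k+o(1).$$
For large $\xi$ we thus have $\|\beta(\lambda)\|_2^2\le T_\lambda^*\le2.4\,\theta^2N$, and (D.2) gives $\operatorname{risk}_\lambda(q)\ge kT^*_\lambda/(20r)$.

Finally, apply part (i) to the set $\{\lambda\}$, whose loss is $1$. Since $2ne^{-r/(19n)}\le1/r$, some $q'$ has $\operatorname{risk}_\lambda(q')\le9T_\lambda^*/r$. The ratio of the two bounds is $k/180$. ∎

## Appendix E. Proof of Theorem 4.1

A Gaussian path can pass very close to zero, so we need an approximation that is accurate relative to $\|f(\lambda)\|_1$ even there. The next lemma requires a lower bound at only one point.

**Lemma E.1.** *Let $F$ be a $\mathbb C^p$-valued function, analytic near the closed unit disc and real on its real diameter. Suppose that $\|F(0)\|_1=1$ and that $\|F(z)\|_{q^0}\le M$ for $|z|\le1$. Then some probability vector $q$ satisfies*
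$$\|F(z)\|_q^2\le c(1+\log M)\|F(z)\|_1^2\qquad\text{for all }z\in[-\tfrac14,\tfrac14].$$

*Proof.* Let $\varphi(z)=\sum_i\operatorname{sign}(F_i(0))F_i(z)$. Then $\varphi(0)=1$ and $|\varphi|\le\|F\|_1\le M$. Let $B$ be the Blaschke product of the unit disc formed from the $\nu$ zeros of $\varphi$ in $|z|\le1/2$, counted with multiplicity. Put $h=\varphi/B$. By the maximum principle $|h|\le M$, and $|h(0)|\ge2^\nu$. Hence $\nu\le\log_2M$.

The function $\log(M/|h|)$ is nonnegative and harmonic in $|z|<1/2$. By Harnack's inequality, it is at most $3\log M$ in $|z|\le1/4$. Thus
$$\|F(z)\|_1\ge M^{-2}|B(z)|\qquad(|z|\le1/4). \tag{E.1}$$

Let $j=\lceil\log_4(8M^3)\rceil$ and $\Theta(z)=z^jB(z)$. In the Hardy space $H^2$, the orthogonal complement of $\Theta H^2$ has dimension $\nu+j$. Decompose each coordinate as $F_i=\tilde F_i+\Theta G_i$, with $\tilde F_i$ in this complement. Then $\|G_i\|_{H^2}\le\|F_i\|_{H^2}$, so $\|G(z)\|_{q^0}\le M/\sqrt{1-|z|^2}$. By (E.1), for $|z|\le1/4$,
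$$\|\Theta(z)G(z)\|_{q^0}\le2M4^{-j}|B(z)|\le\tfrac14\|F(z)\|_1 .$$
The vectors $\operatorname{Re}\tilde F(z)$ lie in a real subspace of dimension at most $2(\nu+j)$. Take real parts and apply Lemma A.2 with $\delta=1/2$. ∎

**Proof of Theorem 4.1.** For the upper bound, we use only that $U^Ty$ has independent centered normal entries. This property is unaffected by rescaling $A$. By (2.3), it suffices to bound the expected loss on $[7/8,9/8]$ by an absolute constant.

On that interval $w_i(\lambda)/w_i(1)\in[8/9,8/7]$. At the cost of a constant factor, we may therefore replace $f(\lambda)$ by $F(2\lambda-2)$, where
$$F_i(z)=w_i(1)\beta_i(1+z/2).$$
Let $b_i^2=\mathrm EF_i(0)^2$, $\bar b=\sum_ib_i$ and $q_i^0=b_i/\bar b$. Coordinates with $b_i=0$ vanish identically and are ignored.

Expanding $(x_j+1+z/2)^{-1}$ gives $F(z)=\sum_{m\ge0}(z/2)^ma_m$ for $|z|<2$. By independence, $\mathrm Ea_{m,i}^2\le b_i^2$, so $\mathrm E\|a_m\|_{q^0}\le\bar b$. Hence $M_0=\sum_m2^{-m}\|a_m\|_{q^0}$ bounds $\|F\|_{q^0}$ on the unit disc, and $\mathrm EM_0\le2\bar b$.

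Let $g$ be standard normal. By concavity of the logarithm,
$$\mathrm E\log\frac{\|F(0)\|_1}{\bar b}\ge\sum_iq_i^0\,\mathrm E\log\frac{|F_i(0)|}{b_i}=\mathrm E\log|g|>-1 .$$
Thus $M=M_0/\|F(0)\|_1$ has $\mathrm E\log M\le1+\log2$. Apply Lemma E.1 to $F/\|F(0)\|_1$ and take expectations.

For the lower bound, let $k=1+\lfloor\log_{16}\gamma\rfloor$ and $x_a=16^{a-1}$ for $a\le k$. Let $A$ be diagonal, with the entry $\sqrt{x_a}$ repeated $N_a$ times on a block $I_a$. Put $s=1,\frac32,2$ for the criteria L, R, A respectively. By the law of large numbers, up to a factor depending only on $\lambda$,
$$\sum_{i\in I_a}|f_i(\lambda)|=(1+o_p(1))\,\frac{\kappa_aN_a}{(x_a+\lambda)^s}\qquad(N_a\to\infty),$$
where $\kappa_a>0$ depends on neither $N_a$ nor $\lambda$.

Take $N_a=\lceil tx_a^{s/2}/\kappa_a\rceil$ and let $t\to\infty$. At $\lambda=x_b$, the contribution of $I_a$ divided by that of $I_b$ tends in probability to
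$$\Big(\frac{2\sqrt{x_ax_b}}{x_a+x_b}\Big)^s\le2\cdot4^{-|a-b|}.$$
These limits sum over $a\ne b$ to less than $4/3$. With probability tending to one, every $I_b$ therefore has share at least $3/7$ at $x_b$. Lemma B.1 then gives $P\ge9k/49\ge c\log(2\gamma)$. ∎
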